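\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the polyhedral subdivision of bilinear convex envelopes\\ over polygons: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent G\"o\ss, Krause, Kuchlbauer, and Kuen showed that the convex envelope of $f(x,y)=xy$ over a simple polygon is affine, quadratic, or rational on the cells of a finite polyhedral subdivision. Their proof solves a Karush--Kuhn--Tucker system for six configurations of vertices and edges. We give a short proof of the same theorem from textbook convexity. It studies only the segments that join two contact points of an affine underestimator. Apart from finitely many exceptions, these segments sweep out finitely many triangles and trapezoids, on which linear interpolation gives the envelope. In between, the envelope is locally affine, so no configuration of three contact points has to be solved or counted. The argument applies on the whole convex hull of the polygon and also yields the known reduction for orthogonal polygons.

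\par\medskip
\noindent\textbf{Keywords:} Convex envelopes \textperiodcentered\ Bilinear terms \textperiodcentered\ Nonconvex polygons \textperiodcentered\ Polyhedral subdivisions
\end{abstract}

\section{Introduction}
\label{sec:intro}

Global solvers for nonconvex programs obtain their bounds from convex relaxations, and the product $xy$ is among the terms they have to relax most often. If only variable bounds are known, the best choice is the piecewise affine envelope of McCormick \cite{McC76}. Further information on the pair $(x,y)$ gives a smaller domain and a stronger relaxation; see, e.g., \cite{MSG20}. This raises the question of what the convex envelope of $xy$ looks like over a general polygon.

For convex polygons, Locatelli and Schoen \cite{LS14} expressed the value of the envelope by a differentiable convex program. Locatelli \cite{Loc16} deduced that the envelope is affine, quadratic, or rational on the cells of a polyhedral subdivision, and later obtained the cells from the Karush--Kuhn--Tucker (KKT) conditions \cite{Loc18}. G\"o\ss, Krause, Kuchlbauer, and Kuen \cite[Theorem~3.7]{GKKK26} extended the subdivision theorem to all simple polygons. After applying several exclusion rules, they solve the KKT system for two types of pairs and four types of triples of vertices and edges. Three of the four types of triples are needed only for nonconvex polygons. They lead to polynomial equations of degree up to four, each of which must be shown to be nontrivial. By a different route, Karmarkar and Lucet \cite[Theorems~9 and~10]{KL26} state a piecewise rational form for envelopes of bivariate piecewise linear-quadratic functions. They conjugate twice, passing through a subdivision with parabolic boundaries, and verify the resulting cases by symbolic computation.

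We prove the theorem of \cite{GKKK26} in full, without the convex program, the KKT system, or conjugates. The main point is that triples can be ignored. Call a segment between two suitable contact points of an affine underestimator a \emph{chord}. A point that is not itself such a contact point and lies on no chord is inside a triangle on which the envelope is affine. The envelope is therefore affine on every connected open set of such points, however many triangles are involved. It remains to locate the chords. With finitely many exceptions they belong to finitely many families, each consisting of segments through one vertex or of parallel segments, and a single interpolation formula gives the envelope on all of them.

Several ingredients have earlier sources. The notion of a replaceable point and the description of contact points by a hyperbola are taken from \cite{GKKK26}. The slope relation for two edges, the reduction to inequalities in one variable, and the two nonaffine expressions appear in other forms in \cite{Loc16,Loc18,GKKK26}. The picture of triangles separated by ruled regions is familiar from Delaunay triangulations of line segments \cite{CK89,BCS07}, where circles take the place of hyperbolas. No result of these papers is used in our proofs.

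Section~\ref{sec:prelim} fixes notation and recalls the facts we need from convex analysis. Section~\ref{sec:bilinear} proves the subdivision theorem. Section~\ref{sec:ortho} derives the reduction for orthogonal polygons as a by-product.

\section{Problem description and preliminaries}
\label{sec:prelim}

Throughout, $f(x,y)=xy$, and $P\subseteq\R^2$ is a simple polygon, that is, the compact region bounded by a closed polygonal chain without self-intersections. We put $K\coloneqq\conv P$ and write $V(P)$ for the set of vertices and $E'(P)$ for the set of edges of finite positive slope. The line $L_e$ through $e\in E'(P)$ is the zero set of
\[
h_e(x,y)\coloneqq y-m_ex-d_e,\qquad m_e>0.
\]
The coordinates of a point $p$ are $p_x$ and $p_y$.

\begin{definition}[Convex envelope]
The \emph{convex envelope} $F=\conv_{f,P}$ is the pointwise supremum of all convex functions $K\to\R$ that are at most $f$ on $P$. An \emph{affine underestimator} is an affine function $\ell\colon\R^2\to\R$ with $\ell\le f$ on $P$. Its \emph{contact set} is the compact set
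\[
C(\ell)\coloneqq\{p\in P:\ell(p)=f(p)\}.
\]
\end{definition}

We use the following textbook facts; see \cite[Sections~10, 17, 18, and~23]{Roc70}. A finite lower semicontinuous convex function on a polytope is continuous and has a supporting affine function at each interior point. If $C\subseteq\R^n$ is compact, then $\conv C$ is compact and its extreme points lie in $C$. Moreover, each point of $\conv C$ is a convex combination of affinely independent extreme points (Minkowski and Carath\'eodory). The next lemma is also standard.

\begin{lemma}\label{lem:basic}
The envelope $F$ is convex and continuous on $K$. Moreover,
\begin{enumerate}[label=(\roman*)]
\item $F=\ell$ on $\conv C(\ell)$ for every affine underestimator $\ell$;
\item every $z\in\inter K$ lies in $\conv C(\ell)$ for some affine underestimator $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $H\coloneqq\conv\{(p,f(p)):p\in P\}$ is compact. Hence $z\mapsto\min\{\zeta:(z,\zeta)\in H\}$ is convex and lower semicontinuous on $K$, and therefore continuous. It is at most $f$ on $P$, and by Jensen's inequality it dominates every convex function with this property. So it equals $F$.

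For (i), we have $\ell\le F$ by definition. Since $F\le f=\ell$ on $C(\ell)$, convexity gives $F\le\ell$ on $\conv C(\ell)$. For (ii), take an affine $\ell\le F$ with $\ell(z)=F(z)$, and write $(z,F(z))=\sum_i\lambda_i(p_i,f(p_i))$ as a convex combination with $p_i\in P$ and $\lambda_i>0$. The nonnegative numbers $\lambda_i(f-\ell)(p_i)$ sum to $F(z)-\ell(z)=0$, so all $p_i$ lie in $C(\ell)$.
\end{proof}

\section{Structure of the convex envelope in the bilinear case}
\label{sec:bilinear}

We first show that $F$ is locally affine away from chords. We then group the chords into families, evaluate $F$ on each family, and assemble the subdivision.

\subsection{Reduction to pairs of contact points}

As in \cite{GKKK26}, a point $p\in P$ is \emph{replaceable} if it lies in an open segment $(u,w)$ with $u,w\in P$ that is vertical or has nonpositive slope. Interior points of $P$ are replaceable, and so are the relative interior points of all edges outside $E'(P)$. Thus every point of $P$ that is not replaceable lies in
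\[
S\coloneqq V(P)\cup\bigcup_{e\in E'(P)}\relint e.
\]

\begin{lemma}\label{lem:extreme}
Let $\ell$ be an affine underestimator. An extreme point $p$ of $\conv C(\ell)$ is not replaceable. In particular, $p\in S\cap C(\ell)$.
\end{lemma}

\begin{proof}
Suppose that $p\in(u,w)$ as above. The function $f-\ell$ is concave on $[u,w]$, nonnegative at $u$ and $w$, and zero at $p$. Hence $u,w\in C(\ell)$, and $p$ is not extreme.
\end{proof}

\begin{definition}[Chord]
A \emph{chord} is a segment $[p,q]$ with $p\ne q$ such that $p,q\in S\cap C(\ell)$ for some affine underestimator $\ell$. It need not be contained in $P$.
\end{definition}

\begin{proposition}\label{prop:flat}
If $z\in\inter K$ lies neither in $S$ nor on a chord, then $F$ is affine in a neighborhood of $z$.
\end{proposition}

\begin{proof}
Choose $\ell$ as in Lemma~\ref{lem:basic}(ii). Write $z$ as a convex combination, with positive weights, of affinely independent extreme points of $\conv C(\ell)$. By Lemma~\ref{lem:extreme}, one point would place $z$ in $S$, and two would place it on a chord. So there are three, and $z$ is an interior point of $\conv C(\ell)$, on which $F=\ell$.
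\end{proof}

\subsection{Families of chords}

Only finitely many chords join two vertices. Every other chord has an endpoint in the relative interior of a positive-slope edge, and the underestimator is tangent to $f$ along that edge.

\begin{proposition}\label{prop:slope}
Let $[p,q]$ be a chord with underestimator $\ell$, and let $p\in\relint e$ with $e\in E'(P)$.
\begin{enumerate}[label=(\roman*)]
\item The derivative of $f-\ell$ along $e$ vanishes at $p$, and $q\notin L_e$.
\item If $q\in\relint e'$ with $e'\in E'(P)$, then the slope $\sigma$ of the chord satisfies
\begin{equation}\label{eq:slope}
\sigma^2=m_em_{e'},\qquad \sigma\notin\{m_e,m_{e'}\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
On $L_e$, the function $f-\ell$ is a strictly convex quadratic with a local minimum of value zero at $p$. It therefore has no other zero on $L_e$, which proves (i).

For (ii), let $\ell(x,y)=ax+by+c$, and use the translated coordinates $\xi=x-b$ and $\eta=y-a$. In these, $f-\ell$ equals $\xi\eta$ plus a constant. Applying (i) at both endpoints gives $\eta_p=-m_e\xi_p$ and $\eta_q=-m_{e'}\xi_q$. Since $\xi_p\eta_p=\xi_q\eta_q$, we get $m_e\xi_p^2=m_{e'}\xi_q^2$, and so
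\[
(\eta_q-\eta_p)^2
=m_e^2\xi_p^2-2m_em_{e'}\xi_p\xi_q+m_{e'}^2\xi_q^2
=m_em_{e'}(\xi_q-\xi_p)^2.
\]
As $p\ne q$, the chord is not vertical, and $\sigma^2=m_em_{e'}$. By (i), it is contained in neither $L_e$ nor $L_{e'}$, so $\sigma\notin\{m_e,m_{e'}\}$.
\end{proof}

For $e\in E'(P)$, parametrize $L_e$ by $p(t)\coloneqq(t,m_et+d_e)$. A \emph{family} consists of the segments $[p(t),q(t)]$, where $q$ is an affine map of one of two kinds:
\begin{itemize}
\item \emph{one vertex -- one edge}: $q(t)$ is a fixed vertex $v\notin L_e$;
\item \emph{two edges}: $q(t)$ is the point where the line of slope $\sigma$ through $p(t)$ meets $L_{e'}$, for a fixed $e'\in E'(P)$ and a fixed $\sigma$ satisfying \eqref{eq:slope}.
\end{itemize}
There are finitely many families. To each we attach the parameter set
\[
T\coloneqq\{t\in\R:\ p(t)\in\relint e\ \text{ and }\ [p(t),q(t)]\text{ is a chord}\}.
\]
By Proposition~\ref{prop:slope}, every chord that does not join two vertices equals $[p(t),q(t)]$ for some family and some $t\in T$.

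\begin{proposition}\label{prop:intervals}
For each family, $T$ is a finite union of points and bounded open intervals.
\end{proposition}

\begin{proof}
The conditions $p(t)\in\relint e$ and $q(t)\in S\setminus L_e$ are necessary for $t\in T$. Since $p$ and $q$ are affine, they define a finite union of points and bounded intervals. For $t$ in this set, exactly one affine function $\ell_t$ agrees with $f$ at $p(t)$ and $q(t)$ and has the same derivative as $f$ along $e$ at $p(t)$. By Cramer's rule, its coefficients are rational functions of $t$. By Proposition~\ref{prop:slope}(i), we have $t\in T$ if and only if $f-\ell_t\ge0$ on $P$.

As $f-\ell_t$ is affine on horizontal lines, it suffices to test this inequality on each edge $[u,w]$ of $P$. Write
\[
(f-\ell_t)\bigl((1-s)u+sw\bigr)=\alpha(1-s)^2+2\beta s(1-s)+\gamma s^2,
\]
where $\alpha,\beta,\gamma$ are rational in $t$. This is nonnegative for all $s\in[0,1]$ if and only if
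\[
\alpha\ge0,\qquad\gamma\ge0,\qquad\text{and}\qquad\bigl(\beta\ge0\ \text{ or }\ \alpha\gamma-\beta^2\ge0\bigr).
\]
Membership in $T$ is thus decided by the signs of finitely many rational functions of $t$. Each of them either vanishes identically or has constant sign between its finitely many zeros and poles.
\end{proof}

For each of these finitely many open intervals $I\subseteq T$, we call the closure $Q$ of $\bigcup_{t\in I}[p(t),q(t)]$ a \emph{ruled region}. Taking all families together, we have finitely many ruled regions, and they contain all but finitely many chords.

\subsection{Case distinction for the ruled regions}
\label{sec:cases}

By Lemma~\ref{lem:basic}(i), $F$ is affine on a chord $[p,q]$ and agrees with $f$ at both endpoints. The McCormick function $xy-(x-p_x)(y-q_y)$ has the same two properties. Hence
\begin{equation}\label{eq:chord}
F(x,y)=xy-(x-p_x)(y-q_y)\qquad\text{for }(x,y)\in[p,q].
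\end{equation}
We apply this to the chords of a ruled region $Q$. The resulting formulas pass to the closure by continuity of $F$.

\subsubsection*{One vertex -- one edge}

Here $Q$ is a triangle with apex $q=v$ and base in $e$. The affine function $\lambda\coloneqq1-h_e/h_e(v)$ equals $1$ on $L_e$, and its only zero in $Q$ is $v$. A point $(x,y)\ne v$ of the chord $[p,v]$ satisfies $p_x=v_x+(x-v_x)/\lambda(x,y)$. Thus \eqref{eq:chord} gives
\begin{equation}\label{eq:rational}
F(x,y)=v_yx+v_xy-v_xv_y+\frac{(x-v_x)(y-v_y)}{\lambda(x,y)}\qquad\text{on }Q\setminus\{v\}.
\end{equation}
The right-hand side has the form $N/\lambda$, where $\lambda$ is nonconstant and $N$ is a polynomial of degree at most two. On $L_e$ we have $N=xy$, which is not affine along $L_e$. So $N$ has degree exactly two.

\subsubsection*{Two edges}

Here $q(t)=p(t)+\rho(t)(1,\sigma)$, where $\rho$ is affine and has no zero on $I$. In the affine coordinates $(t,r)\mapsto p(t)+r(1,\sigma)$, the chords fill the set where $t\in I$ and $r$ lies between $0$ and $\rho(t)$. So $Q$ is a trapezoid or a triangle. On the chord $[p,q]$ we have
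\[
h_e(x,y)=(\sigma-m_e)(x-p_x),\qquad \sigma\,h_{e'}(x,y)=(\sigma-m_{e'})(y-q_y).
\]
By \eqref{eq:slope}, $\sigma(2\sigma-m_e-m_{e'})=(\sigma-m_e)(\sigma-m_{e'})\ne0$. Thus \eqref{eq:chord} gives
\begin{equation}\label{eq:quadratic}
F(x,y)=xy+\frac{h_e(x,y)\,h_{e'}(x,y)}{m_e+m_{e'}-2\sigma}\qquad\text{on }Q.
\end{equation}
This polynomial has degree exactly two, because its coefficient of $y^2$ is nonzero.

\subsection{Polyhedral subdivision}

\begin{definition}[{cf.\ \cite{Loc16,GKKK26}}]
A \emph{polyhedral subdivision} of a polygon is a finite collection of polytopes, called \emph{cells}, whose union is the polygon and any two of which meet in a common, possibly empty, face. The cells may have vertices that are not vertices of the polygon.
\end{definition}

The statement for $P$ in the following theorem is \cite[Theorem~3.7]{GKKK26}.

\begin{theorem}\label{thm:main}
Every simple polygon $P$ has a polyhedral subdivision such that, on each cell, the convex envelope of $f(x,y)=xy$ over $P$ is
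\begin{enumerate}[label=(\roman*)]
\item an affine function, or
\item a polynomial of degree exactly two, or
\item a polynomial of degree exactly two divided by a nonconstant affine function.
\end{enumerate}
In case (iii), the denominator vanishes at no more than one point of the cell. Such a point is a vertex of the cell, and the value there is given by continuous extension. The subdivision extends to one of $\conv P$ with the same properties.
\end{theorem}

\begin{proof}
Draw the lines through any two vertices of $P$, the lines through the sides of the ruled regions, and the lines through the finitely many chords that are contained in no ruled region. These finitely many lines cut the plane into open convex sets $U$. As in every line arrangement, the closures of any two of them meet in a common face. The lines cover the boundaries of $P$ and $K$, and both sets are the closures of their interiors. Hence the closures of the sets $U\subseteq K$ subdivide $K$, and the closures of the sets $U\subseteq P$ subdivide $P$.

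Fix $U\subseteq K$. If $U$ meets a ruled region $Q$, then $U\subseteq Q$, because $U$ is connected and avoids the boundary of $Q$. Then $F$ is given on $\overline U$ by \eqref{eq:rational} or \eqref{eq:quadratic}. The only possible exception is the apex $v$ in \eqref{eq:rational}, which is an extreme point of $Q$ and at which $F$ is continuous.

Otherwise, $U$ meets neither a chord nor $S$. By Proposition~\ref{prop:flat}, $F$ is locally affine on $U$. Since $U$ is connected, $F$ is affine on $U$, and by continuity on $\overline U$.
\end{proof}

\begin{remark}
The proof uses only that $P$ is compact, is the closure of its interior, and has a boundary made of finitely many segments. Theorem~\ref{thm:main} therefore holds for every finite union of polygons, including domains with holes or with several components.
\end{remark}

\section{Special case: orthogonal polygons}
\label{sec:ortho}

Suppose that every edge of $P$ is horizontal or vertical. Let $G$ be the set of vertices that have interior angle $90^\circ$ and are not replaceable. The following reduction is obtained in \cite[Theorem~4.6]{GKKK26} from a descent procedure and a proof of its termination. It also follows directly from Lemma~\ref{lem:extreme}.

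\begin{theorem}
If $P$ is orthogonal, then for all $z\in K$,
\[
F(z)=\max\{\ell(z):\ \ell\text{ is affine and }\ell(v)\le f(v)\text{ for all }v\in G\}.
\]
\end{theorem}

\begin{proof}
Here $S=V(P)$. A vertex with interior angle $270^\circ$ is replaceable, since its horizontal edge can be prolonged into $P$. So every point of $P$ that is not replaceable lies in $G$.

Let $\ell$ be affine and $\mu\coloneqq\min_P(f-\ell)$. Then $\ell+\mu$ is an affine underestimator with nonempty contact set. By Lemma~\ref{lem:extreme}, this set contains a point of $G$. Hence $\ell\le f$ on $G$ if and only if $\ell\le f$ on $P$, that is, if and only if $\ell\le F$ on $K$. A closed convex function is the supremum of its affine minorants \cite[Theorem~12.1]{Roc70}, so the linear program in the statement has value $F(z)$. This value is finite and therefore attained.
\end{proof}

\section{Conclusion}

The subdivision theorem for the convex envelope of $xy$ depends only on pairs of contact points. Chords through a vertex give the rational cells, and parallel chords between two edges give the quadratic cells. All remaining cells are affine by connectedness. In particular, the additional triples of contact points that occur for nonconvex polygons need no separate treatment, and the proof is the same for convex and nonconvex domains. Explicit coefficients for the affine cells, which the theorem does not require, can be computed with the algorithm of \cite{GKKK26}.

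\end{document}
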